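\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cx}{\mathrm{cx}}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
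\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Robust Bayesian Portfolio Optimization\\
when Only the Law of the Estimator Is Trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuous-time portfolio problem in which a model is accepted if, at each time, the law of its drift under its own measure lies in a Wasserstein ball around the law of the Bayesian drift estimator. Drifts need not be Markovian. Volatility is constant, the prior is sub-Gaussian, and the investor's risk tolerance has slope in $[0,1]$. For every order $p\in[1,\infty]$, the upper and lower values of the game are minima of one functional, which is computed from a scalar nonlinear diffusion equation. The upper value is its minimum over the ball and is attained by a rank-based diffusion. The lower value is its minimum over the laws dominated in convex order by the ball. For exponential utility and radius zero, we classify the priors for which nothing is lost. The Bayesian model is its own worst case exactly when the prior lies on a half-line or is an exponential tilt of a spherical law on a subspace. The Bayesian portfolio keeps its value in all accepted models exactly when the prior lies on a half-line and the terminal posterior standard deviation never exceeds the size of the posterior mean.

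\noindent\textbf{Keywords}: Robust control, Bayesian learning, Wasserstein distance, Rank-based diffusion, Convex order, Least favourable model.

\noindent\textbf{MSC codes}: 91G10, 93E20, 60E15, 35K65.
\end{abstract}

\section{Introduction}

An investor in the market of \citet{Merton} who does not know the drift can put a prior on it and work with the posterior mean. The resulting problem is well understood; see \citet{KZ} and \citet{BGP}. Its solution uses two kinds of information about the estimator: its distribution at each date, and its joint dynamics with the returns.

\citet{LLM} propose to guard against errors in the estimator by placing a Wasserstein ball around its law at each time. Dynamic programming does not apply to this constraint. They therefore pass to a pointwise bound on the distance between the drift and the estimator, and solve that problem for exponential utility. A constraint on laws, however, leaves the dynamics free. Even a ball of radius zero contains many models, all of which show the same histogram of drifts at every date. How much of the Bayesian value do these histograms guarantee, and for which priors do they guarantee all of it?

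We answer both questions. We take the law of each drift under the measure of its own model, and we allow general adapted drifts. The volatility is constant and the prior is sub-Gaussian. The risk tolerance has slope in $[0,1]$, which covers exponential utility, logarithmic utility, and power utility with relative risk aversion above one. We consider the upper value $\uV$, where the model is chosen first, and the lower value $\lV$, where the investor first commits to a strategy based on prices.

The obstacle is that the constraint couples all states at a given date, while a change of drift at one date changes the distribution of the state at all later dates. We show that a greedy choice is nevertheless the worst one. At each time it assigns the largest Sharpe ratios to the paths on which the growth-optimal portfolio has done best so far. Whatever the number of assets, this \emph{ranked model} is governed by an equation of porous-medium type in one variable, and its value is a functional $\cV$ of the laws of the drift.

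There are three main results. First, $\uV$ is the minimum of $\cV$ over the ball, for every $p\in[1,\infty]$. An investor who sees the current drift can guarantee this value, up to any tolerance, with a feedback portfolio that does not depend on the model. Second, $\lV$ is the minimum of the same functional over the laws dominated in convex order by the ball. In particular, not trading is optimal for the price-based investor exactly when the norm of the prior mean is at most the radius at almost all times. These results are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Third, for exponential utility and radius zero, Theorems~\ref{thm:model} and~\ref{thm:portfolio} list all priors for which $\uV$, respectively $\lV$, equals the Bayesian value. For example, a nondegenerate Gaussian prior is on the first list if and only if its covariance is proportional to that of the returns, and it is never on the second.

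Several of our tools come from other settings. Rank-based diffusions and their link with porous-medium equations are studied by \citet{Shk} and \citet{JR}. Combining a rearrangement inequality with a maximum principle for an integrated quantity is the method of parabolic symmetrization; see \citet{ALT}. Our upper bound on the slope of the risk tolerance is the prudence threshold that appears in \citet{GJT}. The verification step uses the preservation of convexity by one-dimensional diffusions \citep{EJS,Hobson}. The classification of priors adapts the classical argument for functions whose gradient has constant length on level sets; see \citet{Wang}.

Among robust portfolio problems, the closest to ours is that of \citet{LLM}. \citet{Blanchet} put optimal-transport ambiguity on the prior, \citet{Au} penalizes relative entropy on the space of price paths, and \citet{BNP} obtain first-order expansions for $L^p$ perturbations of the coefficients. In these formulations the reference value is recovered when the ambiguity vanishes, so our radius-zero question does not arise. \citet{Schied} treats sets of measures with a member that is least favourable for all utilities. \citet{KR} also fix distributional information and leave the dynamics free, but they fix the invariant law of the prices and optimize asymptotic growth.

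Section~\ref{sec:problem} states the problem. Section~\ref{sec:ranked} constructs ranked models and proves the comparison principle. Section~\ref{sec:verification} builds the robust portfolios and identifies the two values. Section~\ref{sec:examples} classifies the priors and gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Robust Bayesian Problem with Constraints on Laws}\label{sec:problem}

This section describes the reference model, the competing models and the two values of the game.

\subsection{Market and Bayesian Estimator}

The interest rate is zero, and the $d$ stocks $S$ have a constant nonsingular covariance matrix $\Sigma$. We use the normalized returns $dR_t=\Sigma^{-1/2}\diag(S_t)^{-1}dS_t$, $R_0=0$, and express drifts and portfolios in these coordinates. The Euclidean norm is $|\cdot|$.

In the reference model, $R_t-bt$ is a standard Brownian motion on $[0,T]$ independent of $b$. The prior $\mu=\Law(b)$ has mean $m$ and satisfies $\int e^{\eta|z|^2}\mu(dz)<\infty$ for some $\eta>0$. Put
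\[
F(t,y)=\int e^{z\cdot y-t|z|^2/2}\,\mu(dz),\qquad \varphi=\nabla_y\log F .
\]
The Bayesian estimator is the martingale $\beta_t=\E[b\mid\cF^R_t]=\varphi(t,R_t)$, and $R-\int_0^\cdot\beta_t\,dt$ is an $\cF^R$-Brownian motion \citep{BGP}. We write $\nu^0_t=\Law(\beta_t)$. Since $\log F(t,\cdot)$ is convex and $|\log F|\le C(1+|y|^2)$, we have $|\varphi(t,y)|\le C(1+|y|)$.

\subsection{Models and Ambiguity Sets}

A \emph{model} $M$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$, and a progressively measurable drift $\theta$ with $\E\int_0^T|\theta_t|^2dt<\infty$. We set
\[
R_t=\int_0^t\theta_r\,dr+W_t,\qquad
\ell_t=\int_0^t\theta_r\cdot dW_r+\frac12\int_0^t|\theta_r|^2dr,\qquad Z_t=e^{-\ell_t},
\]
and require $Z$ to be a martingale. Then $R$ is a Brownian motion under $\Q^M=Z_T\cdot\PP$, and $e^{\ell}$ is the growth-optimal wealth. By Jensen's inequality and Novikov's criterion on short intervals \citep[Corollary~3.5.14]{KS}, the requirement holds whenever
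\begin{equation}\label{eq:subg}
\operatorname*{ess\,sup}_{t\le T}\,\E\, e^{\eta'|\theta_t|^2}<\infty\quad\text{for some }\eta'>0 .
\end{equation}
The \emph{Bayesian model} $M^0$ has filtration $\cF^R$ and drift $\beta$. In it, $\ell_t=\log F(t,R_t)$. We freely enlarge the initial $\sigma$-field of a model by independent random variables.

A \emph{flow} is a Borel family $\nu=(\nu_t)_{t\le T}$ of probability measures on $\R^d$, defined up to null sets of times. Flows carry the weak topology of the measures $dt\,\nu_t(dz)$. The flow of a model is $\nu_t=\Law(\theta_t)$. The \emph{profile} $s_t(\cdot)$ of a flow is the quantile function of $|z|^2$ under $\nu_t$, and
\[
A_t(u)=\int_0^u s_t(u')\,du',\qquad 0\le u\le1 .
\]
A flow is \emph{square integrable} if $\int_0^TA_t(1)\,dt<\infty$.

Fix $p\in[1,\infty]$, a norm $\|\cdot\|$ on $\R^d$ with its Wasserstein distance $\mathcal W_p$, and a bounded Borel radius $\eps(t)\ge0$. With $\le_{\cx}$ denoting the convex order, define
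\begin{align*}
\cK&=\{\nu:\ \mathcal W_p(\nu_t,\nu^0_t)\le\eps(t)\text{ for a.e. }t\},\\
\cK^{\cx}&=\{\nu:\ \text{there is }\nu'\in\cK\text{ with }\nu_t\le_{\cx}\nu'_t\text{ for a.e. }t\}.
\end{align*}
The ambiguity set $\cB$ is the class of models whose flow lies in $\cK$.

\begin{remark}
The constraint is that of \citet[Example~2.1]{LLM}, with two choices made. The law of a drift is taken under its own model, so it is the law that the drift would show if that model were true. Also, the drift need not be a function of $(t,R_t)$ and may involve randomness not contained in prices. Taking all laws under the reference measure, or keeping only Markov drifts, leads to other problems, which we do not treat.
\end{remark}

\subsection{Wealth Dynamics and the Two Values}

The utility $U\in C^3(\underline w,\infty)$ and the initial wealth $x_0>\underline w\ge-\infty$ are fixed. Throughout the paper, $U'>0>U''$, $U'(\underline w+)=\infty$, $U'(\infty)=0$, and the risk tolerance $\tau=-U'/U''$ satisfies
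\begin{equation}\label{eq:U}
0\le\tau'\le1 .
\end{equation}
The upper bound says that prudence is at most twice absolute risk aversion. If $\underline w$ is finite, we extend $U$ by its limit at $\underline w$ and by $-\infty$ below.

A progressively measurable portfolio $\alpha$ with $\int_0^T|\alpha_t|^2dt<\infty$ a.s.\ is \emph{admissible} in $M$ if $X=x_0+\int_0^\cdot\alpha\cdot dR$ is a $\Q^M$-supermartingale. Let $J(M)$ be the supremum of $\E^MU(X_T)$ over these portfolios. A portfolio is \emph{price-based} if it is a progressively measurable functional of the path of $R$ whose wealth is a supermartingale under Wiener measure $\Q$. It is then admissible in every model. We study
\begin{equation}\label{eq:values}
\lV=\sup_{\alpha\text{ price-based}}\ \inf_{M\in\cB}\E^MU(X_T),\qquad
\uV=\inf_{M\in\cB}J(M).
\end{equation}
With the Bayesian value $V^0=J(M^0)$, we have $U(x_0)\le\lV\le\uV\le V^0$.

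We use convex duality in logarithmic coordinates. Put $\cL g=g''+g'$ and
\[
I(x)=(U')^{-1}(e^{-x}),\qquad f(x)=\sup_w\{U(w)-e^{-x}w\},\qquad a(x)=e^{-x}I'(x).
\]
Then $f'=e^{-x}I$ and $\cL f=a$. Since $I'=\tau(I)$, condition \eqref{eq:U} reads $0\le I''\le I'$. Hence \emph{$a$ is positive and nonincreasing}, and $|f|+|f'|\le C(1+|x|)(1+e^{-x})$. Taking $x=\log^+(w^+)$ in $U(w)\le f(x)+e^{-x}w$ shows that every random variable $\xi$ in a model satisfies
\begin{equation}\label{eq:UI}
U(\xi)\le C\bigl(1+\ell_T^++\log^+(Z_T\xi^+)\bigr).
\end{equation}
In particular, the expectations in \eqref{eq:values} are well defined. Taking $x+\ell_T$ in place of $x$ gives
\begin{equation}\label{eq:weak}
J(M)\le\tilde J(M):=\inf_{x\in\R}\bigl\{\E f(x+\ell_T)+e^{-x}x_0\bigr\}.
\end{equation}
Let $H(M)=\E[Z_T\log Z_T]=\frac12\int_0^T\E[Z_t|\theta_t|^2]\,dt$. If $H(M)<\infty$, differentiation shows that the infimum has a unique minimizer $x_*$, and that
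\begin{equation}\label{eq:budget}
\E[Z_TI(x_*+\ell_T)]=x_0,\qquad \tilde J(M)=\E\, U(I(x_*+\ell_T)).
\end{equation}

\section{Ranked Models and the Nonlinear Diffusion Equation}\label{sec:ranked}

In this section we minimize $\tilde J$ over the models with a given flow. A model is \emph{ranked} if $|\theta_t|$ and $\ell_t$ are comonotone for a.e.\ $t$. This means that $(|\theta_t|^2,\ell_t)$ has the law of $(s_t(\upsilon),q_t(\upsilon))$, where $q_t$ is the quantile function of $\ell_t$ and $\upsilon$ is uniform on $(0,1)$.

\subsection{Construction of Ranked Models}

Our profiles depend on time, may be unbounded and may vanish on an interval, so we give a direct construction. We use the superposition principle of \citet[Theorem~2.5]{Trevisan}. It states that if a weakly continuous curve of probability measures $\rho_t$ solves a Fokker--Planck equation with Borel coefficients integrable against $dt\,\rho_t$, then the associated martingale problem has a solution with marginals $\rho_t$.

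\begin{lemma}\label{lem:atoms}
Let $d\ell_t=\frac12c_t\,dt+\sqrt{c_t}\,dB_t$, where $B$ is a Brownian motion and $c\ge0$ is progressively measurable with $\E\int_0^Tc_t\,dt<\infty$. Then, for a.e.\ $t$, we have $\E[c_t;\ell_t=k]=0$ for all $k\in\R$.
\end{lemma}

\begin{proof}
Let $(\ell',c')$ be an independent copy. The quadratic variation of $\ell-\ell'$ is $\int(c+c')\,dt$, so the occupation formula gives $\int_0^T1_{\{\ell_t=\ell'_t\}}c_t\,dt=0$. Taking expectations, $\int_0^T\sum_k\E[c_t;\ell_t=k]\,\PP(\ell_t=k)\,dt=0$.
\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
Every square-integrable flow is the flow of a ranked model in which $|\theta_t|$ is a function of $(t,\ell_t)$. Every ranked model has $H(M)\le\frac12\int_0^TA_t(1)\,dt$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The marginals.}
Let $t_i=iT/j$ and $\ell^j_0=0$. Given $\ell^j_{t_i}$ with quantile function $q^j_{t_i}$, choose an $\cF_{t_i}$-measurable uniform variable $\upsilon_i$ with $\ell^j_{t_i}=q^j_{t_i}(\upsilon_i)$. On $[t_i,t_{i+1}]$ set
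\[
d\ell^j_t=\tfrac12s_t(\upsilon_i)\,dt+\sqrt{s_t(\upsilon_i)}\,dB_t .
\]
Then $\E|\ell^j_t-\ell^j_r|\le\kappa/2+\sqrt\kappa$, where $\kappa=\int_r^tA_{r'}(1)\,dr'$. By the Arzel\`a--Ascoli theorem, along a subsequence the laws of $\ell^j_t$ converge weakly, uniformly in $t$, to a continuous curve $\rho_t$. Let $q_t$ be its quantile functions.

Apply It\^o's formula to $g(\ell^j)$ with $g\in C_c^\infty(\R)$. Fix $r$ with $A_r(1)<\infty$, and let $t_i$ be the grid point preceding $r$. The weight $s_r(\upsilon_i)$ has a fixed integrable law, $\ell^j_r-\ell^j_{t_i}\to0$ in probability, and $q^j_{t_i}\to q_r$ a.e. Dominated convergence gives
\[
\int g\,d\rho_t=g(0)+\frac12\int_0^t\!\int_0^1s_r(u)\,\cL g(q_r(u))\,du\,dr .
\]
This is the Fokker--Planck equation for $\frac12c\,\cL$, where $c(r,x)$ is a Borel version of $\E[s_r(\upsilon)\mid q_r(\upsilon)=x]$.

\textbf{Step 2: The process.}
The superposition principle gives a weak solution of $d\ell=\frac12c(t,\ell)\,dt+\sqrt{c(t,\ell)}\,dB$ with marginals $\rho_t$. By Lemma~\ref{lem:atoms}, for a.e.\ $t$ the function $s_t$ vanishes a.e.\ on each interval where $q_t$ is constant. Off these intervals $q_t$ is injective. Hence $c(t,q_t(u))=s_t(u)$ a.e.

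Using an independent uniform variable and the conditional laws of $\nu_t$ given $|z|$, choose progressively measurable unit vectors $e_t$ such that $\theta_t=\sqrt{c(t,\ell_t)}\,e_t$ has law $\nu_t$. With an independent $d$-dimensional Brownian motion $B'$, put $dW=e\,dB+(\mathrm{Id}-ee^\top)\,dB'$. Then $W$ is a Brownian motion and $\theta\cdot dW=\sqrt c\,dB$.

\textbf{Step 3: The martingale property.}
The variables $Z_t$ and $|\theta_t|^2$ are oppositely ordered, so $\E[Z_t|\theta_t|^2]\le\E Z_t\,\E|\theta_t|^2\le A_t(1)$. Along a localizing sequence, It\^o's formula therefore bounds $\E[Z\log Z]$ by $\frac12\int_0^TA_t(1)\,dt$. Thus $Z$ is a uniformly integrable martingale. The same estimate bounds $H$ in any ranked model.
\end{proof}

\subsection{Comparison Principle}

\begin{theorem}[Comparison principle]\label{thm:comparison}
Let $M^*$ be a ranked model and $M$ any model, with integrated profiles $A^*$ and $A$. Put
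\[
\omega(t)=\frac12\int_0^t\max_{0\le u\le1}\bigl(A^*_r(u)-A_r(u)\bigr)\,dr .
\]
Let $g\in C^2(\R)$ be such that $\cL g$ is nonnegative and nonincreasing, with supremum $N\le\infty$. Then, with $\infty\cdot0=0$,
\begin{equation}\label{eq:comparison}
\E g(\ell^*_T)\le\E g(\ell_T)+N\omega(T).
\end{equation}
Moreover, $\Phi^*(t,k)=\PP(\ell^*_t\le k)$ is determined by the profile of $M^*$, and in the sense of distributions
\begin{equation}\label{eq:PME}
\partial_t\Phi^*=\tfrac12(\partial_k^2-\partial_k)\,A^*_t(\Phi^*),\qquad \Phi^*(0,\cdot)=1_{[0,\infty)} .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: An integrated inequality.}
Let $\chi(r)=e^{r^+}-1-r^+$, $D(t,k)=\E\chi(k-\ell_t)$ and $\Phi(t,k)=\PP(\ell_t\le k)$. The function $D(t,\cdot)$ is $C^1$, and
\begin{equation}\label{eq:left}
\text{the left derivative of }\partial_kD(t,\cdot)\text{ at }k\text{ is }\partial_kD(t,k)+\Phi(t,k-).
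\end{equation}
Since $0\le\chi(k-\ell)\le e^kZ$ and $Z$ is a martingale, It\^o's formula and localization give
\begin{equation}\label{eq:D}
D(t,k)=\chi(k)+\frac12\int_0^t\E[|\theta_r|^2;\ell_r\le k]\,dr .
\end{equation}
The integral of $|\theta_r|^2$ over an event of probability $u$ is at least $A_r(u)$. So the integrand in \eqref{eq:D} is at least $A_r(\Phi(r,k))$, with equality in a ranked model.

\textbf{Step 2: A maximum principle.}
We claim that $\Gamma(t):=\sup_k(D^*-D)(t,k)\le\omega(t)$. By \eqref{eq:D}, $\Gamma$ is absolutely continuous and $\Gamma(0)=0$. It suffices to prove $\Gamma'(t)\le\omega'(t)$ for a.e.\ $t$ with $\Gamma(t)>\omega(t)$. We may assume that $t$ is a Lebesgue point of the $C[0,1]$-valued maps $A$ and $A^*$. By Lemma~\ref{lem:atoms} we may also assume that
\begin{equation}\label{eq:nojump}
A^*_t(\Phi^*(t,k))=A^*_t(\Phi^*(t,k-))\quad\text{for all }k .
\end{equation}
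The limits of $(D^*-D)(t,\cdot)$ at $-\infty$ and $+\infty$ are $0$ and $\frac12\int_0^t(A^*_r-A_r)(1)\,dr$. Both are at most $\omega(t)$, so the supremum is attained at a finite $k$. At this point \eqref{eq:left} gives $\Phi^*(t,k-)\le\Phi(t,k-)$. By Step~1,
\[
\Gamma(t)-\Gamma(t-h)\le\frac12\int_{t-h}^t\bigl[A^*_r(\Phi^*(r,k))-A_r(\Phi(r,k))\bigr]dr .
\]
As $r\to t$, the portmanteau theorem gives $\limsup\Phi^*(r,k)\le\Phi^*(t,k)$ and $\liminf\Phi(r,k)\ge\Phi(t,k-)$. Since $A_t$ and $A^*_t$ are continuous and nondecreasing, \eqref{eq:nojump} yields
\[
\Gamma'(t)\le\tfrac12\bigl[A^*_t(\Phi^*(t,k))-A_t(\Phi(t,k-))\bigr]
\le\tfrac12(A^*_t-A_t)(\Phi^*(t,k-))\le\omega'(t).
\]

\textbf{Step 3: Conclusion.}
Every $C^2$ function satisfies
\begin{equation}\label{eq:taylor}
g(x)=g(0)+g'(0)(1-e^{-x})+\int_0^x(1-e^{y-x})\,\cL g(y)\,dy ,
\end{equation}
and the last term is nonnegative when $\cL g\ge0$. Write $\cL g(y)=a_\infty+\int1_{\{y\le k\}}\lambda(dk)$ with $a_\infty\ge0$ and a positive measure $\lambda$, so that $N=a_\infty+\lambda(\R)$. With $1_{\{y\le k\}}$ in place of $\cL g$, the last term of \eqref{eq:taylor} equals $\chi(k-x)-\chi(k)+\chi'(k)(1-e^{-x})$. Since $\E Z_T=1$, Tonelli's theorem gives
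\[
\E g(\ell_T)=g(0)+\frac{a_\infty}2\int_0^TA_t(1)\,dt+\int\bigl(D(T,k)-\chi(k)\bigr)\lambda(dk).
\]
Now \eqref{eq:comparison} follows from Step~2. If both models are ranked and have the same profile, Step~2 gives $D^*=D$, hence $\Phi^*=\Phi$ by \eqref{eq:left}. Finally, apply $\partial_k^2-\partial_k$ to $\partial_tD^*=\frac12A^*_t(\Phi^*)$ to obtain \eqref{eq:PME}.
\end{proof}

For a square-integrable flow $\nu$ we can now define
\begin{equation}\label{eq:V}
\cV(\nu)=\min_{x\in\R}\Bigl\{\int f(x+k)\,\Phi^*(T,dk)+e^{-x}x_0\Bigr\}.
\end{equation}
This is the common value of $\tilde J$ on the ranked models with flow $\nu$. By Theorem~\ref{thm:comparison} with $g=f(x+\cdot)$, it is a nondecreasing function of the profile, and
\begin{equation}\label{eq:VJ}
\cV(\nu)\le\tilde J(M)\quad\text{for every model $M$ with flow }\nu .
\end{equation}

\section{Verification Theorem and Robust Portfolios}\label{sec:verification}

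Inequality \eqref{eq:VJ} only compares dual bounds. We now construct portfolios whose expected utility comes arbitrarily close to $\cV(\nu)$, or exceeds it, in all models with flow $\nu$ at once. We then use them to identify the two values.

\subsection{Feedback Rules and Their Guarantees}

We first make the utility logarithmic at low wealth. For an integer $n\ge1$ with $I(-n)<x_0$, put
\[
N=a(-n),\qquad a_n=a\wedge N,\qquad I_n(x)=I(0)+\int_0^xe^ya_n(y)\,dy,\qquad w_n=I_n(-\infty).
\]
Then $w_n$ is finite and $w_n<x_0$. Let $f_n(x)=f(0)+\int_0^xe^{-y}I_n(y)\,dy$ and $U_n(w)=\inf_x\{f_n(x)+e^{-x}w\}$. We have $\cL f_n=a_n$, so \eqref{eq:taylor} gives $f_n\uparrow f$. Hence $U_n\le U$ and $w_n\ge\underline w$.

Define $\cV_n$ by \eqref{eq:V} with $f_n$ in place of $f$. Formula \eqref{eq:budget} holds for $U_n$ and $I_n$. As functions of $e^{-x}\in(0,\infty)$, the expressions being minimized are finite and convex, and they increase to a finite limit with a unique minimizer. Therefore $\cV_n(\nu)\uparrow\cV(\nu)$.

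A \emph{rule} is a pair $(n,c)$. Here $c(t,x)$ takes values in an interval $[c_-,c_+]\subset(0,\infty)$, is nondecreasing and uniformly Lipschitz in $x$, and is uniformly $\frac12$-H\"older in $t$. Let $I^c$ be the solution of exponential growth of the linear problem
\begin{equation}\label{eq:Ic}
\partial_tI^c+\tfrac12c\,(\partial_x^2I^c-\partial_xI^c)=0,\qquad I^c(T,\cdot)=I_n .
\end{equation}
It is classical for $t<T$ and continuous up to $T$ \citep[Chapter~1]{Friedman}.

In the variable $L=e^x$, the function $I^c$ is the expectation of the concave Lipschitz payoff $I_n(\log L)$ along a driftless diffusion with Lipschitz coefficient $L\sqrt{c(t,\log L)}$. Such an expectation is concave in the starting point \citep{Hobson}. Also $0<I^c-w_n\le Ne^x$, because this holds at $T$, and $I^c\to\infty$ as $x\to\infty$, because $c$ is bounded. It follows that
\begin{equation}\label{eq:ac}
a^c:=e^{-x}\partial_xI^c\text{ is nonincreasing in }x,\qquad 0<a^c\le e^{-x}(I^c-w_n)\le N .
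\end{equation}
Define $\tau^c(t,\cdot)$ on $(w_n,\infty)$ by $\tau^c(t,I^c(t,x))=\partial_xI^c(t,x)$. The portfolio of the rule is
\begin{equation}\label{eq:feedback}
\alpha_t=\tau^c(t,X_t)\,\theta_t .
\end{equation}
It uses the current drift and the current wealth, and nothing else about the model.

\begin{lemma}[Guarantee of a rule]\label{lem:guarantee}
For every rule there is a continuous affine functional $G$ on flows, which is a nondecreasing function of the profile, with the following property. In every model with flow $\nu$, the portfolio \eqref{eq:feedback} is admissible, $X>w_n$, and $\E U(X_T)\ge G(\nu)$.
\end{lemma}

\begin{proof}
For $t<T$ the function $\tau^c$ is locally Lipschitz in $w$, and $0<\tau^c\le w-w_n$ by \eqref{eq:ac}. The wealth equation thus has a unique local solution, and $X-w_n$ is a stochastic exponential whose integrand is bounded by $|\theta|$. So $X$ extends to $[0,T]$, stays above $w_n$, and is a $\Q^M$-supermartingale.

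Put
\[
v(t,w)=\min_x\Bigl\{f(0)+\int_0^xe^{-y}I^c(t,y)\,dy+e^{-x}w\Bigr\}.
\]
Then $v(T,\cdot)=U_n$, and the minimum is attained where $I^c(t,x)=w$. At this point, by \eqref{eq:Ic},
\[
\partial_wv=e^{-x},\qquad\partial_w^2v=-\frac{e^{-x}}{\partial_xI^c},\qquad
\partial_tv=-\frac12\int_0^xc\,\partial_ya^c\,dy .
\]
Write $X_t=I^c(t,\xi_t)$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dv(t,X_t)=h(t,\xi_t,|\theta_t|^2)\,dt+a^c(t,\xi_t)\,\theta_t\cdot dW_t ,
\end{equation}
where
\[
h(t,x,\kappa)=\frac\kappa2\,a^c(t,x)-\frac12\int_0^xc\,\partial_ya^c\,dy .
\]
By \eqref{eq:ac}, the stochastic integral is a martingale and $|h|\le N(\kappa+c_+)/2$.

Let $\psi(t,\kappa)=\inf_xh(t,x,\kappa\wedge c_+)$. This function is bounded and Borel, and it is nondecreasing and $N/2$-Lipschitz in $\kappa$. We have $\partial_xh=\frac12(\kappa-c)\,\partial_xa^c$, where $c$ is nondecreasing and $\partial_xa^c\le0$. Hence
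\begin{equation}\label{eq:contact}
h(t,x,\kappa)\ge\psi(t,\kappa),\quad\text{with equality if }\kappa=c(t,x).
\end{equation}
Taking expectations in \eqref{eq:ito} and using $U\ge U_n$ proves the bound with
\[
G(\nu)=v(0,x_0)+\int_0^T\!\!\int\psi(t,|z|^2)\,\nu_t(dz)\,dt .
\]
This functional is continuous, since the integrand is bounded and continuous in $z$ and all flows have the same time marginal.
\end{proof}

\begin{lemma}[The guarantees are sharp]\label{lem:sharp}
For every square-integrable flow $\nu$, the supremum of $G(\nu)$ over all rules is $\cV(\nu)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:guarantee} and \eqref{eq:weak}, applied in a ranked model, give $G(\nu)\le\cV(\nu)$. For the converse it suffices to fix $n$ and prove $\sup_cG(\nu)\ge\cV_n(\nu)$. Each $G$ is $N/2$-Lipschitz in the profile for the norm of $L^1(dt\,du)$, and so is $\cV_n$ by \eqref{eq:comparison}. After truncating and mollifying in time, we may therefore assume that $s$ takes values in some $[c_-,c_+]\subset(0,\infty)$ and is Lipschitz in $t$, uniformly in $u$.

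\textbf{Step 1: Choice of the rule.}
Take the ranked model of Proposition~\ref{prop:exist}, and let $x_*$ solve \eqref{eq:budget} for $U_n$. Let $\zeta$ be an independent standard logistic variable, let $\delta>0$, and let $\varrho$ be the density of $x_*+\delta\zeta$. Put $\xi_t=x_*+\delta\zeta+\ell_t$ and
\[
c(t,x)=\frac{\int_0^1s_t(u)\,\varrho(x-q_t(u))\,du}{\int_0^1\varrho(x-q_t(u))\,du}.
\]
Thus $c(t,\xi_t)=\E[|\theta_t|^2\mid\xi_t]$ for a.e.\ $t$. Since $\varrho$ is log-concave, the weights on $u$ increase with $x$ in the likelihood-ratio order, so $c$ is nondecreasing in $x$. Since $\log\varrho$ is Lipschitz, $c$ is Lipschitz in $x$. For the same reason, the denominator is at least $\varrho(x)/C$ and
\[
|\varrho(x-q_t)-\varrho(x-q_r)|\le C\varrho(x)\,e^{C(|q_t|+|q_r|)}|q_t-q_r| .
\]
The variables $\ell_t$ have exponential moments of all orders, uniformly in $t$, and $\|q_t-q_r\|_{L^2}\le C|t-r|^{1/2}$. So $c$ is $\frac12$-H\"older in $t$, and $(n,c)$ is a rule.

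\textbf{Step 2: Two identities.}
The laws of $\xi_t$ solve the Fokker--Planck equation for $\frac12c\,\cL$. Hence there is a solution of $d\tilde\xi=\frac12c(t,\tilde\xi)\,dt+\sqrt{c(t,\tilde\xi)}\,dW^1$ with the same marginals as $\xi$. By \eqref{eq:Ic}, the process $I^c(t,\tilde\xi_t)$ is the wealth of the rule, started from a random value, in the model with drift $(\sqrt{c(t,\tilde\xi_t)},0,\dots,0)$. So \eqref{eq:ito} and \eqref{eq:contact} give
\begin{equation}\label{eq:id1}
\E\, U_n(I_n(\xi_T))=\E\, v(0,I^c(0,\xi_0))+\int_0^T\E\,\psi(t,c(t,\xi_t))\,dt .
\end{equation}
Let $K(t,x)=e^{-x}(I^c(t,x)-w_n)$. The process $K(t,\tilde\xi_t)$ is a bounded local martingale, so
\begin{equation}\label{eq:id2}
\E K(0,\xi_0)=\E K(T,\xi_T).
\end{equation}

\textbf{Step 3: The limit $\delta\to0$.}
By \eqref{eq:ac}, the functions $K(t,\cdot)$ and $v(t,I^c(t,\cdot))$ are $N$-Lipschitz, and $\partial_wv\le N/(w-w_n)$. These bounds do not depend on $\delta$. From \eqref{eq:id2} and \eqref{eq:budget} we get $I^c(0,x_*)=x_0+O(\delta)$. Then \eqref{eq:id1} becomes
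\[
\cV_n(\nu)=v(0,x_0)+\int_0^T\E\,\psi(t,c(t,\xi_t))\,dt+O(\delta).
\]
For every bounded Lipschitz function $g$,
\[
\E\bigl|c(t,\xi_t)-|\theta_t|^2\bigr|\le2\,\E\bigl|g(\ell_t+\delta\zeta)-|\theta_t|^2\bigr| .
\]
Since $|\theta_t|^2$ is a bounded function of $\ell_t$, the left side tends to $0$. By dominated convergence and the Lipschitz bound on $\psi$, we obtain $G(\nu)\to\cV_n(\nu)$.
\end{proof}

\subsection{The Upper and Lower Values}

One more lemma is needed, on the two sets of flows.

\begin{lemma}\label{lem:geometry}
Let $\cC$ be $\cK$ or $\cK^{\cx}$. Then $\cC$ is convex and compact. Every $\nu\in\cC$ can be replaced by a flow $\tilde\nu\in\cC$ whose profile is no larger, and which is dominated in convex order by a flow of $\cK$ satisfying \eqref{eq:subg}. In particular, $\tilde\nu$ is square integrable.
\end{lemma}

\begin{proof}
A flow $\nu$ lies in $\cK^{\cx}$ if and only if for a.e.\ $t$ there is a triple $(\theta,\bar\beta,\beta)$ with
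\begin{equation}\label{eq:triple}
\theta\sim\nu_t,\qquad\beta\sim\nu^0_t,\qquad\E[\beta\mid\theta,\bar\beta]=\bar\beta,\qquad
\bigl\|\,\|\theta-\bar\beta\|\,\bigr\|_{L^p}\le\eps(t).
\end{equation}
Indeed, given such a triple, $\theta'=\theta+\beta-\bar\beta$ dominates $\theta$ in convex order and its law lies in the ball. Conversely, if $\nu_t\le_{\cx}\nu'_t$, there is a coupling $(\theta,\theta')$ with $\E[\theta'\mid\theta]=\theta$ \citep{Strassen}. Glue it to an optimal coupling $(\theta',\beta)$, put $\bar\beta=\E[\beta\mid\theta]$, and use Jensen's inequality. The set $\cK$ corresponds to the further condition $\bar\beta=\beta$. By measurable selection, the law $\pi_t$ of the triple can be taken Borel in $t$.

The measures $dt\,\pi_t$ obtained in this way form a convex set. It is tight because the first moments are bounded. The martingale condition passes to weak limits because $\beta$ and $\bar\beta$ are bounded in $L^2$. For $p<\infty$, the last condition in \eqref{eq:triple} passes to weak limits when its $p$th power is integrated against nonnegative continuous functions of $t$. For $p=\infty$ it is the conjunction of the conditions for finite $p$. So the set is compact, and so is its projection $\cC$.

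Finally, replace $\theta$ by $\bar\beta$ on the event $\{|\theta|>|\bar\beta|\}$. This preserves \eqref{eq:triple} and does not increase $|\theta|$. Afterwards $|\theta'|\le2|\bar\beta|+|\beta|$, so Jensen's inequality gives $\E e^{\eta|\theta'|^2/9}\le\E e^{\eta|b|^2}$.
\end{proof}

\begin{theorem}[Verification theorem]\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, and with minima taken over square-integrable flows,
\begin{equation}\label{eq:main}
\uV=\min_{\nu\in\cK}\cV(\nu),\qquad\lV=\min_{\nu\in\cK^{\cx}}\cV(\nu).
\end{equation}
Any ranked model whose flow attains the first minimum satisfies $J(M)=\uV$. For every $\delta>0$ there is a finite convex combination of the zero portfolio and portfolios of the form \eqref{eq:feedback}, each run on its own wealth process, whose expected utility exceeds $\uV-\delta$ in every model of $\cB$.
\end{theorem}

\begin{proof}
\textbf{Step 1: One portfolio for a whole set of flows.}
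Let $\cC$ be $\cK$ or $\cK^{\cx}$. The supremum of the functionals $G$ is lower semicontinuous and nondecreasing in the profile. By Lemma~\ref{lem:sharp} it equals $\cV$ on square-integrable flows. By Lemma~\ref{lem:geometry} it attains its minimum $V_\cC$ over $\cC$ at a flow of the type $\tilde\nu$ described there. Thus $V_\cC$ is the corresponding minimum in \eqref{eq:main}.

Finitely many of the open sets $\{G_i>V_\cC-\delta\}$, say $1\le i\le j$, cover $\cC$. The image of $\cC$ under $(G_1,\dots,G_j)$ is compact, convex and disjoint from $(-\infty,V_\cC-\delta]^j$. Strict separation gives convex weights $\lambda_i$ with $\min_\cC\sum\lambda_iG_i>V_\cC-\delta$. This inequality persists if we give a small positive weight to the zero portfolio, with $G_0=U(x_0)$. Let $X=\sum\lambda_iX^i$ be the wealth of the combined portfolio. By concavity of $U$ and Lemma~\ref{lem:guarantee}, there is a constant $w_->\underline w$ such that
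\begin{equation}\label{eq:uniform}
X\ge w_-\quad\text{and}\quad\E U(X_T)>V_\cC-\delta\quad\text{in every model with flow in }\cC .
\end{equation}
In a ranked model with a minimizing flow, \eqref{eq:weak} gives $J\le V_\cC$. Taking $\cC=\cK$ proves all the assertions about $\uV$. From now on $\cC=\cK^{\cx}$.

\textbf{Step 2: $\lV\ge V_\cC$.}
Let $\cX$ be the set of random variables $\xi\ge w_-$ on Wiener space with $\E^\Q\xi\le x_0$. Fix $M\in\cB$. In its own filtration, $R$ has drift $\bar\theta_t=\E[\theta_t\mid\cF^R_t]$. The law of $R$ is equivalent to $\Q$. By martingale representation and Girsanov's theorem, its density is $\exp(\int\bar\theta\cdot dR-\frac12\int|\bar\theta|^2dt)$. So $\bar\theta$ defines a model on $\cF^R$, and its flow lies in $\cK^{\cx}$. By \eqref{eq:uniform},
\begin{equation}\label{eq:each}
\text{for each }M\in\cB\text{ there is }\xi\in\cX\text{ with }\E^MU(\xi(R))>V_\cC-\delta .
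\end{equation}

Put $\cX_M=\{\xi\in\cX:\E^MU(\xi(R))\ge V_\cC-\delta\}$. These sets are convex. They are closed in $\Q$-probability, because by \eqref{eq:UI} the variables $U(\xi(R))$, $\xi\in\cX$, are uniformly integrable under $M$.

Suppose that $\cX_{M_1}\cap\dots\cap\cX_{M_j}$ is empty. Then the vector $(V_\cC-\delta,\dots,V_\cC-\delta)$ lies outside the convex set
\[
\bigl\{r\in\R^j:\text{ for some }\xi\in\cX,\ r_i\le\E^{M_i}U(\xi(R))\text{ for all }i\bigr\}.
\]
Separation gives convex weights with $\sum\lambda_i\E^{M_i}U(\xi(R))\le V_\cC-\delta$ for all $\xi\in\cX$. The model that draws $M_i$ with probability $\lambda_i$ at time zero belongs to $\cB$, since $\cK$ is convex. This contradicts \eqref{eq:each}.

A closed convex subset of $L^0_+$ that is bounded in probability is convexly compact: any family of its closed convex subsets with the finite intersection property has a common point \citep[Theorem~3.1]{Zitkovic}. Applied to $\cX-w_-$, this gives a $\xi$ lying in every $\cX_M$. The portfolio that replicates $\xi+x_0-\E^\Q\xi$ is price-based. Hence $\lV\ge V_\cC-\delta$.

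\textbf{Step 3: $\lV\le V_\cC$.}
Let $\nu$ be the minimizer from Step~1, and let $\nu'\in\cK$ be a dominating flow that satisfies \eqref{eq:subg}. Take a ranked model with flow $\nu$, drift $\theta$ and returns $R$. The couplings in Lemma~\ref{lem:geometry} give a Borel map $k$ such that $\int_0^1k(t,z,u)\,du=z$ and $k(t,\theta_t,\upsilon)\sim\nu'_t$ for an independent uniform $\upsilon$. With independent uniform variables $\upsilon_i$, set
\[
\theta^j_t=k(t,\theta_t,\upsilon_i),\qquad iT/j\le t<(i+1)T/j .
\]
With the same Brownian motion, this drift defines a model in $\cB$. Call its returns $R^j$.

Given $\theta$, the integrals of $\theta^j-\theta$ over different cells are independent and centred. Hence $\E|R^j_t-R_t|^2\le C/j$. The entropy of $\Law(R^j)$ relative to $\Q$ is at most $\E\ell^j_T\le C$. So the densities of these laws are uniformly integrable, and they converge weakly in $L^1(\Q)$ to the density of $\Law(R)$.

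Let $\xi$ be the terminal wealth of a price-based portfolio. By \eqref{eq:subg} the variables $\ell^j_T$ are bounded in $L^2$, and by \eqref{eq:UI} so are the variables $U(\xi(R^j))^+$. Truncating $U(\xi)$ and using the weak convergence, we obtain
\[
\limsup_j\E U(\xi(R^j))\le\E U(\xi(R))\le\cV(\nu)=V_\cC ,
\]
where the second inequality is \eqref{eq:weak}.
\end{proof}

Let $\Pi_t(z)$ be the point of least Euclidean norm in the ball $\{z':\|z'-z\|\le\eps(t)\}$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] If $p=\infty$ or $\eps=0$, then any ranked model with flow $\Law(\Pi_t(\beta_t))$ attains $\uV$, simultaneously for all utilities and initial wealths allowed in Section~\ref{sec:problem}.
\item[(ii)] For every $p$, the value $\lV$ is at most the Merton value for the deterministic drift $\Pi_t(m)$. Equality holds for $U=\log$.
\item[(iii)] For every $p$, we have $\lV=U(x_0)$ if and only if $\|m\|\le\eps(t)$ for a.e.\ $t$.
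\end{enumerate}
\end{corollary}

\begin{proof}
(i) The given flow lies in $\cK$. Any other member of $\cK$ can be coupled with $\beta_t$ so that $\|\theta-\beta_t\|\le\eps(t)$, and then $|\theta|\ge|\Pi_t(\beta_t)|$. So the given flow has the least profile.

(ii) The means of the laws in the ball at time $t$ are exactly the points within $\eps(t)$ of $m$. Hence the flow of point masses at $\Pi_t(m)$ lies in $\cK^{\cx}$, and it has the least second moment there. For $U=\log$ we have $\cV(\nu)=\log x_0+\frac12\int_0^TA_t(1)\,dt$.

(iii) We have $f(x)+e^{-x}x_0\ge U(x_0)$, with equality at one point only. So $\cV(\nu)=U(x_0)$ exactly when $\ell_T$ is constant in the ranked model, that is, when the drift vanishes. The zero flow lies in $\cK^{\cx}$ exactly when $\|m\|\le\eps(t)$ a.e.
\end{proof}

\begin{remark}
The variable $\frac12|\Pi_t(\beta_t)|^2$ is the source term $g(t,\mathbf Y_t)$ of \citet{LLM}. Under their pointwise constraint it drives a linear equation in $d$ space variables. Under the constraint on laws with $p=\infty$, its quantile function is the diffusivity of the one-dimensional equation \eqref{eq:PME}.
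\end{remark}

\section{Priors That Retain the Bayesian Value, and Examples}\label{sec:examples}

We now decide when the inequalities $\lV\le\uV\le V^0$ are equalities. For the exponential utility $U(w)=-e^{-\gamma w}$, a direct computation gives
\[
\tilde J(M)=-e^{-\gamma x_0-H(M)} .
\]
In the Bayesian model this bound is attained by the \emph{Bayesian portfolio}, which replicates $\xi^0=x_0+\gamma^{-1}(\log F(T,R_T)+H(M^0))$. So $V^0=\tilde J(M^0)$. We also note that $t\mapsto\E[Z_t|\beta_t|^2]=\E^\Q|\varphi(t,R_t)|^2$ is finite and continuous, by the linear growth of $\varphi$.

\subsection{When the Bayesian Model Is Its Own Worst Case}

We call $\mu$ a \emph{half-line prior} if it is carried by $\{re:r\ge0\}$ for some unit vector $e$. We call it \emph{tilted spherical} if it is carried by a linear subspace $E$ and, for some $y_0\in E$, the measure $e^{y_0\cdot z}\mu(dz)$ is invariant under the orthogonal group of $E$.

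\begin{theorem}\label{thm:model}
Let $\eps=0$. If $\mu$ is a half-line prior or is tilted spherical, then $\uV=V^0$ for every utility allowed in Section~\ref{sec:problem}. If $U$ is exponential, then $\uV<V^0$ for every other sub-Gaussian prior.
\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.}
For a half-line prior, $\log F(t,y)$ is a nondecreasing convex function of $y\cdot e$. For a tilted spherical prior, it is a nondecreasing convex function of the distance from $y_0$ to the projection of $y$ on $E$. In both cases $|\varphi(t,y)|$ is a nondecreasing function of the same quantity. So $M^0$ is ranked, and Theorem~\ref{thm:main} applies with $\cK=\{\nu^0\}$.

\textbf{Step 2: Equality forces comonotonicity at time $T$.}
Let $U$ be exponential, and let $s$ and $q$ refer to $M^0$. Suppose that $|\beta_T|$ and $\ell_T$ are not comonotone. Then the Hardy--Littlewood inequality is strict:
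\begin{equation}\label{eq:HL}
\int_0^1e^{-q_T}s_T\,du<\E[Z_T|\beta_T|^2].
\end{equation}
For $r<T$, write $\ell_r=q_r(\upsilon)$ with $\upsilon$ uniform and $\cF_r$-measurable. Let $M^r$ agree with $M^0$ up to time $r$. After $r$, give it an $\cF_r$-measurable drift with law $\nu^0_t$ and $|\theta_t|^2=s_t(\upsilon)$. By \eqref{eq:subg} this is a model in $\cB$, and
\[
H(M^r)-H(M^0)=\frac12\int_r^T\Bigl(\int_0^1e^{-q_r}s_t\,du-\E[Z_t|\beta_t|^2]\Bigr)dt .
\]
As $r,t\to T$, we have $e^{-q_r}\to e^{-q_T}$ and $s_t\to s_T$ in $L^1(0,1)$. By monotonicity, $s_t\le2\E|b|^2$ on $(0,\frac12)$ and $e^{-q_r}\le2$ on $(\frac12,1)$. So the products converge in $L^1$ as well. By \eqref{eq:HL}, $H(M^r)<H(M^0)$ for $r$ near $T$, and then $\uV\le\tilde J(M^r)<V^0$.

\textbf{Step 3: Classification.}
Suppose now that $|\beta_T|$ and $\ell_T$ are comonotone. The point mass at $0$ is a half-line prior, so assume that the span $E$ of the support of $\mu$ is nontrivial. We work on $E$, where $F(T,\cdot)$ is strictly convex. The function $g=\log F(T,\cdot)$ has at most one critical point, which is then its strict minimum. Since $R_T$ has full support,
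\[
g(y)<g(y')\ \Longrightarrow\ |\nabla g(y)|\le|\nabla g(y')| .
\]
Every noncritical point is a limit of points at lower levels. Hence $|\nabla g|$ is constant on level sets, and $|\nabla g|=\phi(g)$ with $\phi$ smooth and positive on $(\inf g,\infty)$. Let $\Psi$ be a primitive of $1/\phi$ composed with $g$. Away from the critical point $|\nabla\Psi|=1$, and so $\nabla^2\Psi\,\nabla\Psi=0$. The gradient curves of $\Psi$ are therefore straight lines run at unit speed, and they can end only at the critical point.

Suppose that a critical point $y_0$ exists. Then $g$ is coercive, so every descending line ends at $y_0$. Thus $\Psi(y)-|y-y_0|$ is constant, and $g$ is radial about $y_0$. By uniqueness of Laplace transforms, $e^{y_0\cdot z-T|z|^2/2}\mu(dz)$ is invariant under the orthogonal group of $E$. So $\mu$ is tilted spherical.

Suppose that there is no critical point. Then $\Psi$ is $1$-Lipschitz on $E$, and $\Psi(re)=\Psi(0)+r$ for all $r\in\R$, where $e=\nabla\Psi(0)$. Letting $r\to\pm\infty$ in $|\Psi(y)-\Psi(re)|\le|y-re|$ gives $\Psi(y)=\Psi(0)+y\cdot e$. So $F(T,\cdot)$ is an increasing function of $y\cdot e$. Strict convexity forces $E=\R e$, and monotonicity rules out mass on the negative half-line.
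\end{proof}

\subsection{When the Bayesian Portfolio Is Robust}

\begin{theorem}\label{thm:portfolio}
Let $\eps=0$ and let $U$ be exponential. Then $\lV=V^0$ if and only if $\mu$ is a half-line prior, with direction $e$, and
\begin{equation}\label{eq:cv}
\Var(b\cdot e\mid\cF^R_T)\le|\beta_T|^2\quad\text{a.s.}
\end{equation}
In that case the Bayesian portfolio and the Bayesian model form a saddle point.
\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.}
Only the components along $e$ matter, so we use scalar notation. The posterior variance is $\partial_y\varphi$, and $\partial_y^2(1/F)=(\varphi^2-\partial_y\varphi)/F$. By \eqref{eq:cv}, the positive nonincreasing function $g=1/F(T,\cdot)$ is convex. Let $M\in\cB$ have returns $R$, and write $R^0$ for the returns of $M^0$. We have $\E^MU(\xi^0)=V^0\,\E g(R_T)$, where $V^0<0$, and $\E g(R^0_T)=1$. It remains to prove that $\E g(R_T)\le\E g(R^0_T)$.

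For integrable variables $Y,Y'$ with quantile functions $q_Y,q_{Y'}$, put
\[
\Delta(Y,Y')=\sup_k\bigl\{\E(k-Y)^+-\E(k-Y')^+\bigr\}=\sup_{0\le u\le1}\int_0^u(q_{Y'}-q_Y).
\]
The two suprema agree because $k\mapsto\E(k-Y)^+$ and $u\mapsto\int_0^uq_Y$ are convex conjugates. The functional $Y\mapsto\int_0^uq_Y$ is superadditive, and it is additive on comonotone sums \citep{Dhaene}. Now $R^0_t$ and $\beta_t$ are comonotone, and $q_{\theta_t}\ge q_{\beta_t}$ for a.e.\ $t$. The second formula therefore gives
\[
\Delta(R_t+h\theta_t,\,R^0_t+h\beta_t)\le\Delta(R_t,R^0_t),\qquad h>0 .
\]
By the first formula, $\Delta$ is Lipschitz in $L^1$, and it does not increase when an independent $N(0,h)$ variable is added to each argument. So $t\mapsto\Delta(R_t,R^0_t)$ is absolutely continuous. At almost every common Lebesgue point of the $L^1$-valued maps $\theta$ and $\beta$,
\[
\Delta(R_{t+h},R^0_{t+h})\le\Delta(R_t,R^0_t)+o(h).
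\]
Hence $\Delta(R_T,R^0_T)\le0$. Since $g$ is a constant plus a positive mixture of the functions $(k-\cdot)^+$, the required inequality follows.

\textbf{Step 2: A necessary inequality.}
Assume that $\lV=V^0$. Put
\[
\Lambda_t(y,y')=\bigl(\varphi(t,y)-\varphi(t,y')\bigr)\cdot
\Bigl(\frac{\varphi(t,y)}{F(t,y)}-\frac{\varphi(t,y')}{F(t,y')}\Bigr).
\]
We claim that $\Lambda_T\le0$. Otherwise there are disjoint balls $B,B'$ such that $\Lambda_r$ is bounded below by a positive constant on $B\times B'$ for all $r$ near $T$. For these $r$, the density of $R_r$ in $M^0$ is uniformly bounded below on $B\cup B'$. Using independent randomization, choose an $\cF_r$-measurable $Y$ such that $(R_r,Y)$ is exchangeable and its law off the diagonal is a fixed positive multiple of Lebesgue measure on $(B\times B')\cup(B'\times B)$.

For $\lambda\in(0,1)$ let $\vartheta=(1-\lambda)\beta_r+\lambda\varphi(r,Y)$. By exchangeability,
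\[
\E[Z_r|\vartheta|^2]=\E[Z_r|\beta_r|^2]-\lambda\,\E\Lambda_r(R_r,Y)+O(\lambda^2),
\]
uniformly for $r$ near $T$. Fix $\lambda$ so small that the left side is at most $\E[Z_r|\beta_r|^2]-\kappa$, with $\kappa>0$ independent of $r$.

Let $M$ have drift $\beta$ up to time $r$ and $\vartheta$ afterwards. Since $\vartheta\le_{\cx}\beta_r\le_{\cx}\beta_t$ for $t\ge r$, it satisfies \eqref{eq:subg} and its flow lies in $\cK^{\cx}$. By continuity of $t\mapsto\E[Z_t|\beta_t|^2]$, we have $H(M)<H(M^0)$ for $r$ near $T$. Theorem~\ref{thm:main} and \eqref{eq:VJ} then give $\lV\le\tilde J(M)<V^0$, a contradiction.

\textbf{Step 3: Necessity.}
Since $\lV=V^0$ implies $\uV=V^0$, the prior is of one of the two types in Theorem~\ref{thm:model}. If it is tilted spherical, then $\varphi(T,y_0)=0$. The inequality $\Lambda_T(\cdot,y_0)\le0$ forces $\varphi(T,\cdot)=0$, so $\mu$ is the point mass at $0$. Thus $\mu$ is a half-line prior in either case. A point mass satisfies \eqref{eq:cv}. For any other half-line prior, $\varphi(T,\cdot)$ is strictly increasing along $e$. Then $\Lambda_T\le0$ says that $\varphi/F$ is nonincreasing along $e$, which is \eqref{eq:cv}.
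\end{proof}

\subsection{Explicit Solutions}

The two theorems also solve a family of problems with positive radius.

\begin{corollary}
Let $d=1$, $\|\cdot\|=|\cdot|$ and $p=\infty$. Let $\eps$ be constant, and let $\mu$ be carried by $[\eps,\infty)$. Then $\uV$ is the Bayesian value for the prior $\mu^\eps=\Law(b-\eps)$. For exponential utility, $\lV=\uV$ if and only if $\Var(b\mid\cF^R_T)\le(\beta_T-\eps)^2$ a.s. In that case the Bayesian portfolio and the Bayesian model of $\mu^\eps$ form a saddle point.
\end{corollary}

\begin{proof}
The process $R_t-\eps t$ follows the Bayesian model of $\mu^\eps$. This model is ranked, and its drift is $\beta_t-\eps=\Pi_t(\beta_t)$. Corollary~\ref{cor:main}(i) gives the first claim. Every model in $\cB$ has $q_{\theta_t}\ge q_{\beta_t-\eps}$, which is all that Step~1 of the last proof requires for the prior $\mu^\eps$. This gives sufficiency. Necessity follows from Theorem~\ref{thm:portfolio}, since $\cB$ contains the radius-zero ambiguity set of $\mu^\eps$.
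\end{proof}

In the following examples $\eps=0$ and $U$ is exponential.

\begin{example}[Gaussian priors]
A nondegenerate Gaussian prior is tilted spherical exactly when its covariance is $\sigma^2\mathrm{Id}$. In the original coordinates the prior covariance is then proportional to $\Sigma$, as in \citet{BL}. For these priors $\lV<\uV=V^0$, and for all other nondegenerate Gaussian priors $\uV<V^0$. If $\mu=N(0,\sigma^2\mathrm{Id})$, then $H(M^0)$ is the relative entropy of $N(0,T\,\mathrm{Id})$ with respect to $N(0,(T+\sigma^2T^2)\mathrm{Id})$. With Corollary~\ref{cor:main}(iii), this gives
\[
\lV=U(x_0),\qquad
\uV=U\Bigl(x_0+\frac d{2\gamma}\Bigl[\log(1+\sigma^2T)-\frac{\sigma^2T}{1+\sigma^2T}\Bigr]\Bigr).
\]
An investor who sees the drift keeps the whole gain from learning, while one who sees only prices keeps none of it. The pointwise formulation gives $V^0$ at radius zero for every prior, so it is not equivalent to the constraint on laws studied here.
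\end{example}

\begin{example}[Priors of known sign]
A nonnegative variable with a log-concave density has standard deviation at most its mean \citep{BP}. Log-concavity passes from the prior to the posterior. So every sub-Gaussian log-concave prior on a half-line satisfies \eqref{eq:cv}, and $\lV=\uV=V^0$. This includes uniform and truncated Gaussian priors on $[0,\infty)$.

For a prior on two points $0<z_1<z_2$, the posterior weight ranges over $(0,1)$. The largest ratio of the second moment to the squared mean is $(z_1+z_2)^2/(4z_1z_2)$. Hence $\uV=V^0$ always holds, and $\lV=V^0$ if and only if $z_2/z_1\le3+2\sqrt2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When the law of each drift is taken under its own model, the Wasserstein problem can be treated without passing to a pointwise constraint. For risk tolerance with slope in $[0,1]$, one rank-based diffusion describes the worst market for a given flow, and both values of the game are minima of its value. The two minimizations differ only in that an adversary facing a price-based investor can also lower the flow in convex order. For exponential utility at radius zero, this leads to complete lists of the priors that retain the Bayesian value.

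Some questions remain. For finite $p$ and positive radius, and for the lower value in general, we prove that a minimizing flow exists but have no closed form for it. Outside the saddle points of Section~\ref{sec:examples}, the portfolios we construct are optimal only up to an arbitrary tolerance. Finally, if $\tau'>1$ somewhere, the function $a$ is no longer nonincreasing and our comparison principle does not apply.

\begin{thebibliography}{99}

\bibitem[Alvino et~al.(1990)]{ALT}
A.~Alvino, P.-L. Lions and G.~Trombetti. Comparison results for elliptic and parabolic equations via Schwarz symmetrization. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:37--65, 1990.

\bibitem[Au(2026)]{Au}
A.~Au. Path-space robust Bayesian portfolio selection. arXiv:2606.24212, 2026.

\bibitem[Barlow and Proschan(1975)]{BP}
R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

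\bibitem[Bartl et~al.(2023)]{BNP}
D.~Bartl, A.~Neufeld and K.~Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248, 2023.

\bibitem[Bismuth et~al.(2019)]{BGP}
A.~Bismuth, O.~Gu\'eant and J.~Pu. Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. \emph{Math. Financ. Econ.}, 13:661--719, 2019.

\bibitem[Black and Litterman(1992)]{BL}
F.~Black and R.~Litterman. Global portfolio optimization. \emph{Financial Analysts Journal}, 48(5):28--43, 1992.

\bibitem[Blanchet et~al.(2025)]{Blanchet}
J.~Blanchet, J.~Cheng, H.~Liu and Y.~Liu. Bayesian distributionally robust Merton problem with nonlinear Wasserstein projections. Preprint, 2025.

\bibitem[Dhaene et~al.(2002)]{Dhaene}
J.~Dhaene, M.~Denuit, M.~J. Goovaerts, R.~Kaas and D.~Vyncke. The concept of comonotonicity in actuarial science and finance: theory. \emph{Insurance Math. Econom.}, 31:3--33, 2002.

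\bibitem[El~Karoui et~al.(1998)]{EJS}
N.~El~Karoui, M.~Jeanblanc-Picqu\'e and S.~E. Shreve. Robustness of the Black and Scholes formula. \emph{Math. Finance}, 8:93--126, 1998.

\bibitem[Friedman(1964)]{Friedman}
A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[Gollier et~al.(2000)]{GJT}
C.~Gollier, B.~Jullien and N.~Treich. Scientific progress and irreversibility: an economic interpretation of the `Precautionary Principle'. \emph{J. Public Econ.}, 75:229--253, 2000.

\bibitem[Hobson(1998)]{Hobson}
D.~G. Hobson. Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.}, 8:193--205, 1998.

\bibitem[Jourdain and Reygner(2013)]{JR}
B.~Jourdain and J.~Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 1:455--506, 2013.

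\bibitem[Karatzas and Shreve(1991)]{KS}
I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

\bibitem[Karatzas and Zhao(2001)]{KZ}
I.~Karatzas and X.~Zhao. Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, pages 632--669. Cambridge University Press, 2001.

\bibitem[Kardaras and Robertson(2021)]{KR}
C.~Kardaras and S.~Robertson. Ergodic robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.}, 31:1787--1819, 2021.

\bibitem[Liang et~al.(2026)]{LLM}
Z.~Liang, Y.~Liu and X.~Ma. Robust Bayesian portfolio optimization with discrepancy-based posterior ambiguity. arXiv:2606.17643, 2026.

\bibitem[Merton(1969)]{Merton}
R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.}, 51:247--257, 1969.

\bibitem[Schied(2005)]{Schied}
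A.~Schied. Optimal investments for robust utility functionals in complete market models. \emph{Math. Oper. Res.}, 30:750--764, 2005.

\bibitem[Shkolnikov(2012)]{Shk}
M.~Shkolnikov. Large systems of diffusions interacting through their ranks. \emph{Stochastic Process. Appl.}, 122:1730--1747, 2012.

\bibitem[Strassen(1965)]{Strassen}
V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem[Trevisan(2016)]{Trevisan}
D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, paper no.~22, 2016.

\bibitem[Wang(1987)]{Wang}
Q.-M. Wang. Isoparametric functions on Riemannian manifolds. I. \emph{Math. Ann.}, 277:639--646, 1987.

\bibitem[\v{Z}itkovi\'c(2010)]{Zitkovic}
G.~\v{Z}itkovi\'c. Convex compactness and its applications. \emph{Math. Financ. Econ.}, 3:1--12, 2010.

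\end{thebibliography}

\end{document}
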